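# Distributed Link Scheduling with a Near-Optimal Number of Control Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how many rounds of communication are needed to find a near-optimal schedule under primary interference. On every graph of maximum degree at most a known $\Delta$, and for arbitrary nonnegative weights, a randomized algorithm finds a matching whose expected weight is at least $1-\varepsilon$ times the optimum in $\varepsilon^{-1}\,\mathrm{polylog}(\Delta/\varepsilon)$ rounds. The best earlier bound independent of network size was $\tilde O(\varepsilon^{-3}\log\Delta)$, and $\Omega(1/\varepsilon)$ rounds are necessary.

Consequently, when channel states are redrawn independently in every slot, $k$ control rounds per slot achieve a fraction $1-\mathrm{polylog}(\Delta k)/k$ of the capacity region, with mean backlog per link independent of network size. On a ring with suitable ON/OFF channels, no algorithm achieves more than $1-1/(64k)$.

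Overhead is measured in rounds only. Message size and local computation are unrestricted (the LOCAL model), and two subroutines use finite tables whose existence we prove by a minimax argument.

## 1. INTRODUCTION

This paper studies how much throughput a wireless network can buy with $k$ rounds of control signalling.

Sanghavi, Bui and Srikant [1] proposed that control overhead be counted explicitly. For primary interference they found a linear tradeoff: $4k+2$ round trips per slot give a fraction $k/(k+2)$ of the capacity region, in a network of any size. Their algorithm improves the previous schedule by short random augmentations, and a good schedule emerges over many slots. This works because the weights, which are queue lengths, change slowly. Their bound on the probability of finding a good schedule in a given slot is exponentially small in the number of nodes. The guarantee does not apply if fading changes the weights in every slot.

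We ask whether the linear tradeoff survives when the schedule must be computed from nothing, within the slot in which it is used. This means finding a $(1-\varepsilon)$-approximate maximum-weight matching in about $1/\varepsilon$ rounds. That is only enough time to traverse one of the augmentations of [1] a few times, and the known methods need polynomially many such traversals.

We show that the tradeoff does survive, up to logarithmic factors.

- **Matching (Theorem 1).** With unrestricted messages and computation, $O(\varepsilon^{-1}\log^{70}(\Delta/\varepsilon))$ rounds give a $(1-\varepsilon)$-approximation in expectation. The graph need not be bipartite, and the weights are arbitrary nonnegative numbers. We have not optimized the exponent 70.
- **Scheduling (Theorem 2).** In the same model, with bounded degree and channel states i.i.d. over time, the optimal worst-case throughput loss with $k$ rounds per slot is $1/k$, up to a power of $\log k$.

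The algorithm does not search for augmentations. It rests on two results. The first is that linear optimization over the matching polytope, including its odd-set constraints, needs only $\tilde O(1/\varepsilon)$ rounds at bounded degree. The second is that after a random perturbation of the weights, every near-optimal point of the polytope can be cut cheaply into small pieces, even if the network is an expander. We use these pieces to reduce the problem gradually to independent problems on small clusters.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 describes the algorithm, Section 5 analyzes it, and Section 6 treats throughput and backlog. The supporting propositions are proved in the appendices.

## 2. BACKGROUND AND EXISTING WORK

Tassiulas and Ephremides [2] showed that maximum-weight scheduling achieves the capacity region. The scheduler of [1] approximates it with bounded-length augmentations, in the spirit of Pettie and Sanders [3]. CSMA algorithms [4, 5] later achieved the whole region for static channels with constant overhead. They too reach good schedules only over many slots.

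For computing a $(1-\varepsilon)$-approximate matching from nothing in the LOCAL model, the closest results are the following. Here $n$ is the number of nodes and $W$ is the ratio of the largest weight to the smallest.

| Reference | Graphs | Rounds |
|---|---|---|
| Lotker, Patt-Shamir, Pettie [6] | general, unweighted | $O(\varepsilon^{-3}\log n)$ |
| Chang, Li [7] | general | $O(\varepsilon^{-1}\log^3(1/\varepsilon)\log n)$ |
| Ahmadi, Kuhn, Oshman [8] | bipartite | $O(\varepsilon^{-2}\log(\Delta W)+\varepsilon^{-1}(\log^2\Delta+\log^*n))$ |
| Harris [9] | general | $\tilde O(\varepsilon^{-3}\log\Delta)$ |
| This paper | general | $\varepsilon^{-1}\,\mathrm{polylog}(\Delta/\varepsilon)$ |

The last two rows are guarantees in expectation. Our bound improves on that of [9] once $1/\varepsilon$ exceeds a fixed power of $\log\Delta$. The algorithm of [7] decomposes the whole network into parts of small diameter, and on expanders this forces the factor $\log n$.

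The algorithm of [8] is deterministic and uses short messages. With short messages on general graphs, Huang and Su [10] obtain $\mathrm{poly}(1/\varepsilon,\log n)$ rounds. Degree-independent bounds are known for unweighted regular graphs [11], but in general $\Omega(\log\Delta/\log\log\Delta)$ rounds are needed [12]. In the streaming model, accelerated first-order methods give a nearly linear dependence on $1/\varepsilon$ for bipartite graphs [13].

We borrow several ideas. Graphs that can be cut cheaply into small pieces are called hyperfinite, and the principle that such cuts can be found locally is due to Schramm [14] and Hassidim et al. [15]. Proposition 3 is a version of it with the round bound we need. Perturbing weights to make optima rigid goes back to the isolation lemma [16]. Relating a Gaussian optimum to the dimension of its face through Stein's identity is standard in constrained regression [17]. Appendix D adapts the matching composition argument of Bernstein et al. [18].

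## 3. PRELIMINARIES

The network is a simple graph $G=(V,E)$ with $n$ nodes and maximum degree at most $\Delta$, where $\Delta\ge2$. Nodes know $\Delta$ and the weights of their own links, and they have identifiers and private randomness. In one *round*, each node exchanges a message of any size with each neighbor. A schedule is a matching.

We write $E(v)$ for the links at $v$, $E[S]$ for the links inside $S$, and $x(F)=\sum_{e\in F}x_e$. Logarithms are natural, and $C$ denotes absolute constants that may change from line to line.

Let $P$ be the convex hull of the matchings and let $\nu(w)=\max_{x\in P}w\cdot x$. Since $E$ is a union of at most $2\Delta$ matchings,

$$w(E)\le2\Delta\,\nu(w)\qquad\text{for }w\ge0.\tag{1}$$

We use the following standard results.

**(T1)** [19] $P$ consists of the $x\ge0$ with $x(E(v))\le1$ for all $v$ and $x(E[S])\le(|S|-1)/2$ for all sets $S$ of odd size. Every linear objective has an optimal dual solution whose odd sets form a laminar family [20].

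**(T2)** [21] Given a graph with at most $N$ nodes, lengths $\ell_e\ge0$ and $\rho>0$, there is a random partition in which each part lies within distance $\rho$ of some node, its center, and each link $e$ is cut with probability at most $C\ell_e\log(2N)/\rho$.

**(T3)** [22] For $1<p\le2$, multiplying the increments of a martingale by predictable factors in $[-1,1]$ increases its $L^p$ norm by a factor of at most $1/(p-1)$.

**Queueing model.** In slot $t$, link $e$ has a rate $r_t(e)\in[0,1]$, which its endpoints learn at the start of the slot. The vectors $r_t$ are i.i.d. over time, take finitely many values, and satisfy $\mathbb E\,r_t(e)\ge\mu>0$. Arrivals $A_t\geq 0$ are i.i.d. over time and independent of the rates, with mean $a$ and $\mathbb E A_t(e)^2\le a_2$. Both may be correlated across links. With schedule $I_t$ and $q_0=0$,

$$q_{t+1}(e)=\big(q_t(e)-r_t(e)I_t(e)\big)_++A_t(e).$$

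The capacity region $\mathcal C$ is the set of $a\ge0$ such that $a(e)\le\mathbb E[r(e)x_e(r)]$ for all $e$, for some map $r\mapsto x(r)\in P$. An algorithm *achieves the fraction* $f$ if the time-averaged expected backlog is bounded whenever $a\in f'\mathcal C$ with $f'<f$.

## 4. THE ALGORITHM

We first assume that the weights lie in $[1,W]$, that no node is isolated, and that $\varepsilon$ is below a small absolute constant. Appendix D removes the assumption on the weights.

The algorithm maintains a subgraph $G_j$ and a set $F_j$ of *marked* links. The components of $G_j-F_j$ are called *clusters*. A matching pays a toll $\delta_j$ for each marked link it uses. Each phase chooses new marks and doubles the toll, while keeping the best matching, net of tolls, nearly optimal. Once the toll reaches $W$, marked links are useless and the clusters can be scheduled separately.

Put $\lambda=\log(\Delta W/\varepsilon)$ and

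$$\sigma=\lambda^{-1},\qquad\gamma=\lambda^{-2},\qquad\varepsilon_1=\varepsilon\lambda^{-66},\qquad\beta=\frac{\varepsilon_1}{\Delta W},$$

$$J=\lceil\log_2(W/\varepsilon)\rceil,\qquad\delta_j=2^j\varepsilon,\qquad N_j=\Delta\beta^{-9j}.$$

Then $J=O(\lambda)$, and $\log(N_j/\beta)=O(\lambda^2)$ for $j\le J$.

### Algorithm Description

1. **Initialization.** Set $G_0=G$ and $F_0=E$.

2. **Iteration.** For $j=0,\dots,J-1$:

   (a) *Perturb.* Draw independent standard Gaussians $\xi_e$ for $e\in F_j$, and set $\xi_e=0$ elsewhere. Write $w^s=w-\delta_j(\mathbf 1_{F_j}+s\xi)$. Let $\tilde w$ be $\min(w,w^\sigma)_+$, rounded down to multiples of $\varepsilon_1$.

   (b) *Solve.* Find a point $x$ in the matching polytope of $G_j$ that is $(1-\varepsilon_1)$-optimal for $\tilde w$ (Proposition 1). Set $x_e=0$ where $\tilde w_e=0$, and multiply $x$ by $1-\beta$.

   (c) *Mark.* Find $F_{j+1}$ with $x(F_{j+1})$ small, such that the components of $G_j-F_{j+1}$ have at most $N_{j+1}$ nodes (Proposition 3).

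   (d) *Trim.* In each such component apply (T2), with unit lengths and radius $C\lambda^4/\varepsilon$, so that each link is cut with probability at most $\varepsilon/\lambda^2$. Delete the cut links to obtain $G_{j+1}$.

3. **Termination.** Each cluster of $G_J-F_J$ computes a maximum-weight matching of itself.

### Discussion

Deleted and marked links still carry control messages. Step (d) therefore keeps every cluster within diameter $O(\lambda^4/\varepsilon)$ in the communication graph.

The marks need not be few. On an expander, a constant fraction of the links stays marked throughout. What decreases is the use that a near-optimal matching makes of them.

No fractional solution is ever rounded. The point $x$ serves only to select the next marks and is then discarded.

## 5. ANALYSIS

**Theorem 1.** *For every $\Delta\ge2$ and $0<\varepsilon\le1/2$ there is a randomized LOCAL algorithm that runs in $O(\varepsilon^{-1}\log^{70}(\Delta/\varepsilon))$ rounds with the following property. On every graph of maximum degree at most $\Delta$ with weights $w\ge0$, it always outputs a matching $I$, and $\mathbb E\,w(I)\ge(1-\varepsilon)\nu(w)$.*

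The proof uses three propositions. The first provides step (b).

**Proposition 1.** *For weights from any fixed finite set of nonnegative numbers, a deterministic algorithm computes $x\in P$ with $w\cdot x\ge(1-\varepsilon)\nu(w)$ in $O(\varepsilon^{-1}\log^3(\Delta/\varepsilon))$ rounds.*

For $x\ge0$, let $\kappa_N(x)$ be the minimum of $x(F')$ over sets $F'$ such that every component of $G-F'$ has at most $N$ nodes. The second proposition is purely structural. It says that if fresh noise on the marks cannot be exploited, then there is a much cheaper set of marks.

**Proposition 2.** *Let $0<\gamma\le1/10$, $0<\beta\le1/(10\Delta)$ and $x\in(1-\beta)P$. Suppose the components of $G-F$ have at most $N$ nodes. Let $\xi$ be standard Gaussian on $F$ and zero elsewhere. For any $\theta\in\mathbb R^E$, put*

$$\omega=\mathbb E\max_{y\in P}\,(\theta+\xi)\cdot(y-x).$$

*Then*

$$\kappa_{N\beta^{-9}}(x)\le C\big(\gamma\,x(F)+\gamma^{-7}\log^8(N/\beta)\,\omega+\beta n\big).$$

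The third proposition says that cheaper marks can be found when they exist.

**Proposition 3.** *Let $x\in[0,1]^E$, $\Delta\le N\le N'$ and $0<\beta,\gamma<1$. Suppose the components of $G-F$ have at most $N$ nodes, and diameter at most $d$ in the communication graph. In $O((d+1)\gamma^{-2}\log^2N')$ rounds, a randomized algorithm finds $F'$ with*

$$\mathbb E\,x(F')\le C\big(\kappa_{N'}(x)+\gamma\,x(F)+\beta n\big).$$

*The components of $G-F'$ have at most $N'$ nodes, and their diameter in the communication graph obeys the same bound as the number of rounds.*

These are proved in Appendices A, B and C.

**Proof of Theorem 1.** Let the weights lie in $[1,W]$, and write $\nu$ for the optimum in the original graph. Every matching has at most $\nu$ links. By (1), $|E|\le2\Delta\nu$ and $n\le4\Delta\nu$. Define the deficit

$$D_j=\nu-\max_{I\text{ a matching of }G_j}\big(w(I)-\delta_j|I\cap F_j|\big).$$

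Then $D_0\le\varepsilon\nu$. Since $\delta_J\ge W$, the output has weight $\nu-D_J$.

Condition on the state before phase $j$, and drop the index $j$. Note that $\delta\le W$. Let $\Phi(s)$ be the expected optimum for $w^s$ in the current graph. It is convex in $s$, and $\Phi(s)\ge\Phi(0)=\nu-D$ by Jensen's inequality.

The Gaussian tail $T=\delta\sum_{e\in F}(2\sigma|\xi_e|-1)_+$ satisfies $\mathbb ET\le4\Delta W\nu e^{-\lambda^2/8}\le\varepsilon_1\nu$. Hence

$$\Phi(2\sigma)\le\nu+\varepsilon_1\nu.\tag{2}$$

Clipping, rounding, the error of the solver and the factor $1-\beta$ each cost at most $\varepsilon_1\nu$ in expectation. On the support of $x$ we have $\tilde w\le\min(w,w^\sigma)$. Therefore

$$\min\{\mathbb E\,w\cdot x,\ \mathbb E\,w^\sigma\cdot x\}\ge\Phi(\sigma)-4\varepsilon_1\nu\ge\nu-D-4\varepsilon_1\nu.\tag{3}$$

Also $w^\sigma\cdot x+\frac\delta2x(F)\le w\cdot x+T\le\nu+T$, so

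$$\delta\,\mathbb E\,x(F)\le2D+10\varepsilon_1\nu.\tag{4}$$

Let $t=\lambda^{-33}$, so that $\varepsilon_1=\varepsilon t^2$. For each outcome of $\xi$, apply Proposition 2 to $x$ with $\theta=w^\sigma/(\delta\sigma t)$ and an independent Gaussian vector $\xi'$. The vector $w^\sigma+\delta\sigma t\xi'$ has the law of $w^{\sigma\sqrt{1+t^2}}$. By convexity, (2) and (3),

$$\begin{aligned}\delta\sigma t\,\mathbb E\,\omega&=\Phi\big(\sigma\sqrt{1+t^2}\big)-\mathbb E\,w^\sigma\cdot x\\&\le t^2\big(\Phi(2\sigma)-\Phi(\sigma)\big)+4\varepsilon_1\nu\le t^2(D+5\varepsilon\nu).\end{aligned}$$

Thus $\delta\,\mathbb E\,\omega\le\lambda^{-32}(D+5\varepsilon\nu)$. The coefficient of $\omega$ in Proposition 2 is $O(\lambda^{30})$, and $\delta\beta n\le4\varepsilon_1\nu$. Propositions 2 and 3, together with (4), now give

$$\delta\,\mathbb E\,x(F_{j+1})\le C\lambda^{-2}(D+\varepsilon\nu).$$

The restriction of $x$ to $G_{j+1}$ is a mixture of matchings of $G_{j+1}$, and trimming costs at most $\varepsilon\lambda^{-2}\nu$ in expectation. Using this point and (3),

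$$\mathbb E\,D_{j+1}\le D_j+C\lambda^{-2}(D_j+\varepsilon\nu).$$

There are $O(\lambda)$ phases, so $\mathbb ED_J=O(\varepsilon\nu)$.

Step (b) takes $O(\lambda^{69}/\varepsilon)$ rounds, and steps (c) and (d) take $O(\lambda^{12}/\varepsilon)$. The total is $O(\lambda^{70}/\varepsilon)$. Lemma 5 in Appendix D reduces arbitrary weights to $W=\varepsilon^{-5}$. Rescaling $\varepsilon$ by a constant completes the proof. ■

## 6. THROUGHPUT AND BACKLOG

We now return to the queueing model of Section 3.

**Theorem 2.** *Suppose $k$ LOCAL rounds are available in each slot after the rates are revealed.*

*(a) Let $\varepsilon_k=C\log^{70}(\Delta k)/k$ for a suitable constant $C$, and assume $\varepsilon_k\le1/2$. Some algorithm achieves the fraction $1-\varepsilon_k$ on every network of maximum degree at most $\Delta$. If $a\in(1-\varepsilon_k-\eta)\mathcal C$ with $\eta>0$, then for every $T$,*

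$$\frac1{T|E|}\sum_{t<T}\sum_e\mathbb E\,q_t(e)\le\frac{\Delta(1+a_2)}{\mu\eta}.$$

*(b) Take a ring of $n\ge6k+3$ links, each independently OFF (rate 0) with probability $1/(4k)$ and otherwise ON (rate 1). No algorithm achieves a fraction above $1-1/(64k)$. This holds even if the nodes share randomness and know the entire past.*

**Proof.** (a) In each slot, apply Theorem 1 to the weights $w_t(e)=q_t(e)r_t(e)$. Given $q_t$, we have $q_t\cdot a\le(1-\varepsilon_k-\eta)\,\mathbb E\,\nu(w_t)$. By (1),

$$\begin{aligned}\mathbb E\big[\|q_{t+1}\|^2-\|q_t\|^2\mid q_t\big]&\le|E|(1+a_2)-2\eta\,\mathbb E[\nu(w_t)\mid q_t]\\&\le|E|(1+a_2)-\frac{\eta\mu}{\Delta}\sum_eq_t(e).\end{aligned}$$

Take expectations and sum over $t$.

(b) We use the familiar parity obstruction on paths. Fix a link $i$. For $k+1\le j\le3k$, consider the event that links $i-j,\dots,i+j$ are ON and links $i\pm(j+1)$ are OFF. These events are disjoint, and each has probability at least $1/(128k^2)$.

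On such an event, the ON run has a unique maximum matching, which contains $i$ exactly when $j$ is even. The decision about link $i$ has the same law under all these events, and half the values of $j$ are even. So with probability at least $1/(128k)$, link $i$ is the center of a run on which the schedule is not maximum.

Let $\bar\nu\le n/2$ be the expected size of a maximum matching of ON links. The expected service per slot is at most $\bar\nu-n/(128k)\le(1-1/(64k))\bar\nu$. By symmetry, the vector with all entries $\bar\nu/n$ lies in $\mathcal C$. At any multiple of it above $1-1/(64k)$, the expected backlog grows linearly. ■

The argument in (b) also shows that Theorem 1 requires $\Omega(1/\varepsilon)$ rounds, already for $\Delta=2$.

## 7. CONCLUSION AND DISCUSSION

The linear relation between control rounds and throughput loss found in [1] needs neither slowly varying weights nor memory between slots. Up to logarithmic factors it can be attained within a single slot, and under fast fading it cannot be improved.

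This is a statement about how far information must travel. Unlike the algorithm of [1], ours sends long messages, and the tables behind Propositions 1 and 3 are not explicit. Given an upper bound on $n$, the tables can be computed by finite linear programs, with no effect on the number of rounds. Whether short messages and efficient computation can give the same round bound remains open.

# APPENDIX

## A. PROPOSITION 1 AND RELATED LEMMAS

An *instance* is a graph of maximum degree at most $\Delta$ whose links carry labels from a fixed finite set. The *view* of radius $r$ at a node is the labelled subgraph induced by its ball of radius $r$. The view at a link is the pair of views at its endpoints. A *rule* computes outputs in $[0,1]$ from views of bounded size.

The first lemma allows us to assume that the instance is drawn from a known distribution.

**Lemma 1.** *Suppose that on each instance the allowed outputs form a closed convex set, and the payoff is continuous and concave in the output. Suppose both are unaffected by renaming nodes or adding isolated nodes. Assume that for every $n$, and every full-support distribution on instances with node set $\{1,\dots,n\}$, some rule of radius $\rho$ always gives allowed outputs and has nonnegative expected payoff. Then a single rule of radius $\rho$ gives allowed outputs and nonnegative payoff on all instances.*

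**Proof.** For fixed $n$, the rules with allowed outputs form a compact convex set. By continuity the hypothesis extends to all distributions. The minimax theorem then gives a rule with nonnegative payoff on every $n$-node instance.

Average this rule over all renamings of the nodes. The result depends only on isomorphism types of views, and it serves all instances with at most $n$ nodes. There are finitely many types, so we can take a limit point as $n\to\infty$. ■

Under a distribution, views generate $\sigma$-algebras. Inclusions between them are understood on the event that the nodes concerned are in the stated relative positions, which each of the views can verify. Adjacent nodes have different information at each radius, but their information is interleaved. The next lemma shows that the differences largely cancel when summed over radii.

**Lemma 2.** *Let $(\mathcal G_r)$ be a finite filtration, and let $i$ range over a $\mathcal G_0$-measurable set of size at most $Q$, where $Q\ge3$. Suppose $\mathcal G_r\subseteq\mathcal H^i_r\subseteq\mathcal G_{r+1}$, $Z_i\in[0,1]$ and $\sum_iZ_i\le2$. If $b_r\in\{0,1\}$ is $\mathcal G_r$-measurable, then*

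$$\sum_i\mathbb E\Big[\,\Big|\sum_rb_r\big(\mathbb E[Z_i|\mathcal H^i_r]-\mathbb E[Z_i|\mathcal G_r]\big)\Big|\ \Big|\ \mathcal G_0\Big]\le6\log Q.$$

**Proof.** Condition on $\mathcal G_0$ and put $p=1+1/\log Q$. The inner sum is a martingale transform along $\mathcal G_0,\mathcal H_0^i,\mathcal G_1,\dots$. By (T3), its $L^p$ norm is at most $(\mathbb EZ_i)^{1/p}\log Q$. By Hölder's inequality, $\sum_i(\mathbb EZ_i)^{1/p}\le2Q^{1-1/p}\le2e$. ■

**Lemma 3.** *Fix a full-support distribution on weighted instances, and let $x$ be a rule of radius $\rho$ with $x\in P$ always. There is a rule $x'$ of radius $\rho+O(\varepsilon^{-1}\log^2(\Delta/\varepsilon))$ with $x'\in P$ always and*

$$\mathbb E\,w\cdot x'\ge\tfrac45\,\mathbb E\,w\cdot x+\big(\tfrac15-C\varepsilon\big)\mathbb E\,\nu(w).$$

**Proof of Proposition 1.** Start from $x=0$ and apply Lemma 3 $O(\log(1/\varepsilon))$ times. Then apply Lemma 1 with payoff $w\cdot x-(1-C\varepsilon)\nu(w)$, and rescale $\varepsilon$. ■

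**Proof of Lemma 3.** We may assume that $L=1/\varepsilon$ is a large integer. In this proof, let $\tau=\varepsilon/\Delta$, $\lambda=\log(1/\tau)$, $R=\lceil CL\lambda^2\rceil$ and $\rho_0=\rho+2L+1$.

Let $\mathcal F_r(u)$ and $\mathcal G_r(u)$ be generated by the views at $u$ of radii $\rho_0+3r$ and $\rho_0+3r-1$, respectively. For $e=uv$, put $\mathcal H_r(e)=\mathcal F_r(u)\vee\mathcal F_r(v)$. Whenever $e$ is incident with $u$ or with a neighbor of $u$,

$$\mathcal G_r(u)\subseteq\mathcal H_r(e)\subseteq\mathcal G_{r+1}(u).$$

Fix a maximum-weight matching $M$ for each instance. Let $\chi_r(e)$ be the indicator that

$$\mathbb E[M_e|\mathcal H_r(e)]\le2\,\mathbb E[M_e|\mathcal F_r(u)]+\tau\quad\text{for both endpoints }u\text{ of }e.$$

For $0\le Z_e\le M_e$, define

$$Z_e^r=\chi_r(e)\,\mathbb E[Z_e|\mathcal H_r(e)],\qquad\bar Z_e=\frac1R\sum_{r=0}^{R-1}Z^r_e.$$

The map $Z\mapsto\bar Z$ is linear, and $Z^r(E(u))\le3$ for every $u$. Put $y=\bar M$. We will repair $(4x+y)/5$ so that it lies in $P$.

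*Step 1: the weight of $y$.* Let $p=1+1/\lambda$. For $X,Y\ge0$, the quantity $Y^p-X^p-pX^{p-1}(Y-X)$ is nonnegative. When $Y>2X+\tau$, Taylor's formula shows that it is at least $Y^p/(8\lambda)\ge Y/(8e\lambda)$.

Take $X=\mathbb E[M_e|\mathcal F_r(u)]$ and $Y=\mathbb E[M_e|\mathcal H_r(e)]$, multiply by $w_e$, and take expectations. The linear term vanishes. The sum over $r$ is at most $\mathbb E\,w_eM_e$, because $p$-th moments increase along a martingale. Counting both endpoints,

$$\mathbb E\,w\cdot y\ge(1-16e\lambda/R)\,\mathbb E\,\nu(w)\ge(1-\varepsilon)\,\mathbb E\,\nu(w).\tag{5}$$

*Step 2: a tail bound.* Suppose $Z$ is supported on the links at $u$ and at one given neighbor of $u$, and that $Z(E)\le s$ always, for a constant $s\le2$. We claim that for each $a$,

$$\mathbb P\Big[\max_b\sum_{r=a}^b\big(Z^r(E)-s\big)>\varepsilon R\ \Big|\ \mathcal G_a(u)\Big]\le\tau^{30}.\tag{6}$$

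Indeed, the $r$-th summand is at most $\sum_e(\mathbb E[Z_e|\mathcal H_r(e)]-\mathbb E[Z_e|\mathcal G_r(u)])$. Stop the sum when it first reaches $12\log(2\Delta)$. By Lemma 2 and Markov's inequality, this happens with probability at most $1/2$.

Each summand is also at most 6. Restarting after each stop, the probability of reaching $j(12\log(2\Delta)+6)$ is at most $2^{-j}$. This gives (6) when the constant in $R$ is large.

Call $u$ *heavy* if the event in (6) occurs for $Z=M|_{E(u)}$, $s=1$ and $a=0$. If $u$ is not heavy, then $y(E(u))\le1+\varepsilon$.

*Step 3: controlling many odd sets at once.* Fix a node $v$, and let $U$ be its ball of radius $L$. Condition on its view of radius $\rho+L$. This view determines $x$ on $E[U]$, and it is known to $\mathcal G_0(u)$ for every $u\in U$.

Fix a matching $K$ in $E[U]$ and a node $u_0\in U$ not covered by $K$. Say that $(K,u_0)$ *fails* if some set $S$ without heavy nodes, consisting of $u_0$ and the endpoints of some links of $K$, has

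$$y(E[S])>(1+6\varepsilon)(|S|-1)/2.$$

We claim that failure has probability at most $\tau^{20}$.

The component of $u_0$ in $M\cup K$ is a path starting at $u_0$. Let $e_0,e_1,\dots$ be its $M$-links in order, and put $t_i=(1-\varepsilon i)_+/2$. Give the share $\frac12-t_i$ of $e_i$ to its endpoint nearer $u_0$, and the share $\frac12+t_i$ to its other endpoint. Split every other link of $M$ equally between its endpoints.

Node $u_0$ receives nothing. For a link $uu'\in K$, let $Z_e$ be the total share of $e$ received by $u$ and $u'$. Then $Z(E)\le1+\varepsilon$. By linearity, $y(E[S])$ is at most the sum of $\bar Z(E)$ over the $K$-links in $S$. So it suffices to show that $\bar Z(E)\le1+6\varepsilon$ simultaneously for all $K$-links without heavy endpoints.

There may be exponentially many such links, but few of them can be affected by the path. Let $D_e$ be the indicator that $e\in\{e_0,\dots,e_{L-1}\}$. Say that $uu'$ is *activated* at the first index $a$ for which $\mathbb E[D_e|\mathcal H_a(e)]>\tau$ for some $e$ at $u$ or $u'$. Since $D(E)\le L$, the expected number of activated $K$-links is at most $2RL/\tau$.

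We have $Z_e\le\frac12|e\cap\{u,u'\}|M_e+D_e$. If $u$ and $u'$ are not heavy, we split the sum $\sum_rZ^r(E)$ into three parts.

- Indices before $a$ contribute at most $a+\varepsilon R+2\Delta\tau R=a+3\varepsilon R$. With $a=R$, this covers links that are never activated.
- Index $a$ contributes at most $6\le\varepsilon R$.
- Later indices contribute at most $(R-a)(1+\varepsilon)+\varepsilon R$, except with probability $\tau^{30}$ given $\mathcal G_{a+1}(u)$, by (6).

The total is at most $(1+6\varepsilon)R$. Activation at $a$ is $\mathcal G_{a+1}(u)$-measurable, so the failure probability is at most $2RL\tau^{29}\le\tau^{20}$.

*Step 4: few choices of $u_0$ suffice.* Give the links capacities $x$. Add a node $*$, joined to each $u$ with capacity $1-x(E(u))$. For $u\in S$, put $c_S(u)=1-x(E(u)\cap E[S])$. The capacity of the cut around $S$ is $c_S(S)=|S|-2x(E[S])$, which is at least 1 when $|S|$ is odd.

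For a node $v$, merge everything outside $U$ into $*$. Call $t\ne v$ a *target* if one unit of flow can be sent from $v$ to $\{t,*\}$. We allow $t=*$. Choose $L$ targets, or all of them if there are fewer.

For each chosen target, decompose such a flow into simple paths and keep the first $L$ nodes of each path. Let $B(v)$ be the set of nodes of $U$ that carry at least $1/(4L)$ of one of these truncated flows. Then $|B(v)|\le4L^3$, and $B(v)$ is determined by the view on which we conditioned.

Call $v$ an *anchor* of $S$ if $v\in S$ and $c_S(S\cap B(v))\ge3/4$. We claim that every connected odd set $S$ with $|S|\le L$ has an anchor.

Root a Gomory–Hu cut tree [23] of the whole network at $*$. Below a tree edge of value less than 1 there is an even number of nodes. The set $S$ is the sum modulo 2 of the subtrees below the tree edges that leave $S$. So one of those edges has value at least 1.

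Its endpoint $v\in S$ therefore has a target outside $S$. Since $|S|\le L$, it also has a chosen target outside $S$. Each path of the corresponding flow first leaves $S$ from one of its first $L$ nodes. At most $c_S(u)$ of the flow leaves from $u$, and at most $1/4$ in total leaves from nodes outside $B(v)$. This proves the claim.

*Step 5: repair.* Put $z=(4x+y)/5$. Call $S$ *violated* if it is connected and odd, has $3\le|S|\le L$, contains no heavy node, and has $z(E[S])>(1+6\varepsilon)(|S|-1)/2$. Set $z$ to zero on all links at heavy nodes and at anchors of violated sets. Divide by $1+6\varepsilon$, and call the result $x'$. This is a rule of the stated radius.

Before the division, each node has load at most $1+\varepsilon$. This implies the constraint in (T1) for odd sets that contain a zeroed node or have more than $L$ nodes. The other connected odd sets satisfy it by Step 4. Constraints for disconnected sets follow from the constraints for their components and from the node constraints. So $x'\in P$.

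Suppose $v$ anchors a violated set $S$. Since $x\in P$, we have $y(E[S])>(1+6\varepsilon)(|S|-1)/2$. Also $c_S(S)<5/4$, because otherwise $y(E[S])\le(1+\varepsilon)|S|/2$ would give $z(E[S])\le(|S|-1)/2+\varepsilon|S|/10$.

Draw a matching $K$ of $E[U]$ with marginals $x$, from a law that depends only on $x|_{E[U]}$. The number of nodes of $S$ not matched inside $S$ is odd and has mean $c_S(S)$. So it exceeds 1 with probability less than $1/8$. Some such node lies outside $B(v)$ with probability at most $1/2$.

Hence, with probability at least $3/8$, there is a $u_0\in B(v)$ for which $(K\setminus E(u_0),u_0)$ fails. By Step 3, $v$ anchors a violated set with conditional probability at most $\frac83\cdot4L^3\tau^{20}\le\tau$.

Thus each node is zeroed with probability at most $2\tau$, given the weights of its links. By (1), the expected loss from zeroing is at most $4\tau\,\mathbb E\,w(E)\le8\varepsilon\,\mathbb E\,\nu(w)$. Together with (5), this proves the lemma. ■

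## B. PROPOSITION 2 AND RELATED LEMMAS

We first give a criterion for a graph to have a cheap cut into small pieces. We then show that a small $\omega$ produces the vectors that the criterion requires.

**Lemma 4.** *Let $\Gamma$ be a multigraph with $n_\Gamma$ nodes, degrees at most $D$ and capacities $c_e\in[0,1]$. Suppose the components of $\Gamma-F$ have at most $N$ nodes. Let the edges of $F$ carry pairwise orthogonal vectors $\ell_e$ of norm at least 1, and put $\ell_e=0$ otherwise. Given vectors $p_u$ and signs $s_e$, put*

$$\eta_e=\min\{1,\|p_u+s_ep_v-\ell_e\|\}\qquad(e=uv).$$

*For $0<\gamma\le1/10$ and $0<\beta<1$, one can remove edges of total capacity at most*

$$\gamma\,c(F)+C\gamma^{-1}\log(2N)\sum_ec_e\eta_e+2\beta n_\Gamma$$

*so that all components have at most $2ND/\beta$ nodes.*

**Proof.** Apply (T2) to each component of $\Gamma-F$, with lengths $\eta_e$ and radius $\gamma$. Remove the cut edges, and call the parts *pieces*. Also remove the edges of $F$ with $\eta_e>\gamma$. For some outcome, the second term covers the cost.

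Each $p_u$ is within $\gamma$ of plus or minus the vector of its center. So each remaining $\ell_e$, $e\in F$, is within $3\gamma$ of the span of the center vectors of its end pieces.

Suppose $k$ remaining edges of $F$ touch $j$ pieces. Let $\Pi$ be the projection onto the span of the $j$ center vectors. By orthogonality,

$$j\ge\operatorname{tr}\Pi\ge\sum_e\frac{\|\Pi\ell_e\|^2}{\|\ell_e\|^2}\ge(1-9\gamma^2)k.$$

Call a set of remaining edges of $F$ independent if its edges can be assigned to distinct end pieces. These sets form a transversal matroid. By the deficiency form of Hall's theorem, every set $X$ has rank at least $(1-9\gamma^2)|X|$. The greedy algorithm therefore finds an independent set that misses capacity at most $9\gamma^2c(F)\le\gamma c(F)$. Remove the edges it misses.

Each component of the graph on the pieces now has at most one cycle. In each component with at least $1/\beta$ nodes of $\Gamma$, remove at most one edge to obtain a tree, and root the tree. Repeatedly detach a minimal subtree that contains at least $1/\beta$ nodes of $\Gamma$. A piece has at most $ND$ children, so such a subtree has at most $N+ND/\beta$ nodes. These two steps remove at most $2\beta n_\Gamma$ edges. ■

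**Proof of Proposition 2.** Links with $x_e=0$ can be cut for free, and removing them does not increase $\omega$. So assume $x>0$. Put $m=x(F)+\beta n+\omega$ and $\Lambda=\log(N/\beta)$.

*Step 1: a regularized optimum.* Extend each $y\in P$ to the index set $\hat E=E\cup V$ by $y_v=1-y(E(v))$. Then $x_v\ge\beta$ and $x(\hat E)\le n$. Let $B=8\log(1/\beta)$, and let $b_e=1$ on $F$ and $b_e=\beta$ elsewhere. Define

$$\mathcal R(y)=\sum_{e\in\hat E}b_ex_e\big(\cosh(Bh_e)-1\big),\qquad h_e=\frac{y_e}{x_e}-1,$$

$$\Psi(\xi)=\max_{y\in P}\big[(\theta+\xi)\cdot(y-x)-\mathcal R(y)\big].$$

Since $\mathcal R$ is strongly convex, the maximizer $y=y(\xi)$ is unique and Lipschitz in $\xi$. Moreover $\Psi$ is convex, with $\nabla\Psi=(y-x)|_F$. Comparison with $y=x$ gives $\mathbb E\,\mathcal R(y)\le\omega$.

We have $\sum_{e\in F}x_eh_e^2\le\mathcal R(y)$. Gaussian integration by parts and Cauchy–Schwarz therefore give

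$$\mathbb E\operatorname{tr}\nabla^2\Psi=\mathbb E\,\xi\cdot(y-x)\le\sqrt{x(F)\,\omega}.$$

By Markov's inequality, we can fix a $\xi$ at which $\nabla\Psi$ is differentiable and

$$\mathcal R(y)\le3\omega,\qquad\operatorname{tr}\nabla^2\Psi\le3\sqrt{m\omega}.\tag{7}$$

Let $X=\{e\in\hat E:|h_e|>1/2\}$. On $X$ we have $b_e(\cosh(Bh_e)-1)\ge2|h_e|/\beta$. Hence

$$x(X)\le3\beta\omega,\qquad y(X)\le6\beta\omega,\qquad|X\cap V|\le3\omega.\tag{8}$$

In particular $y(F)\le2m$, and $x(F')\le2y(F')+\omega$ for every $F'$. It thus suffices to find a cut that is cheap for $y$.

*Step 2: vector-valued dual variables.* Let $T\subseteq\mathbb R^{\hat E}$ be the space of directions of the smallest face containing $y$. Let $H$ be the diagonal Hessian of $\mathcal R$ at $y$. Then

$$\sum_{e\in\hat E}x_e^2H_e=B^2\Big(\mathcal R(y)+\sum_eb_ex_e\Big)\le3B^2m.$$

For $f\in F$ and $z\in T$, use $y+sz$ as a candidate in $\Psi(\xi+s\mathbf 1_f)$ and expand to second order in $s$. The first-order term in $z$ vanishes by optimality, and we obtain

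$$\partial_f^2\Psi\ge\max_{z\in T}\,(2z_f-z^{\mathsf T}Hz).$$

Let $z^f$ attain this maximum, and put $\rho^f=Hz^f$. Then $\mathbf 1_f-\rho^f$ is orthogonal to $T$, and the maximum equals $\sum_e(\rho^f_e)^2/H_e$.

Write $\rho_e=(\rho^f_e)_{f\in F}\in\mathbb R^F$. By Cauchy–Schwarz and (7), $\sum_ex_e\|\rho_e\|\le3Bm^{3/4}\omega^{1/4}$. With (8), this gives

$$\mathrm{err}:=\sum_{e\in E}y_e\min\{1,\|\rho_e\|\}\le C\Lambda\,m^{3/4}\omega^{1/4}.\tag{9}$$

There is a laminar family $\mathcal L$ of tight odd sets whose constraints span $T^\perp$, together with the node equations and the vanishing coordinates. Indeed, by (T1) the normal cone at $y$ is covered by the finitely many subspaces arising from such families. Being convex, it lies in one of them.

From now on, $\mathbf 1_e\in\mathbb R^F$ is the unit vector of $e$ if $e\in F$, and zero otherwise. We obtain vectors $\alpha_v,\zeta_S\in\mathbb R^F$ such that

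$$\mathbf 1_e-\rho_e=\alpha_u+\alpha_v+\sum_{S\in\mathcal L:\ e\in E[S]}\zeta_S\qquad\text{whenever }e=uv\text{ and }y_e>0.\tag{10}$$

*Step 3: eliminating the odd sets.* A tight odd set has $\sum_{v\in S}y_v\le1$, so at most $2/\beta$ of its nodes lie outside $X$. By (8), the maximal members of $\mathcal L$ with more than $4/\beta$ nodes contain at most $6\omega$ nodes in total. Isolate these nodes, at a cost of at most $6\omega$.

Partition the other nodes into *blocks*: the remaining maximal members of $\mathcal L$, and singletons. Call a link *outer* if it joins two blocks and has $y_e>0$. For an outer link, the last sum in (10) is empty.

Draw a matching $M$ with marginals $y$. Almost surely it has exactly $(|S'|-1)/2$ links inside each $S'\in\mathcal L$. So in each block $S$, exactly one node is not matched inside $S$. Let $c_v$ be the probability that this node is $v$. It is at least the $y$-mass of the outer links at $v$.

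When this node is $v$, summing (10) gives

$$\sum_{e\in M\cap E[S]}(\mathbf 1_e-\rho_e)=a_S-\alpha_v,$$

where $a_S$ depends on neither $M$ nor $v$.

For each $v$ with $c_v>0$, choose one such outcome $M_v$ of $M\cap E[S]$. By Markov's inequality, we may choose it so that $|M_v\cap F|$ and $\sum_{e\in M_v}\min\{1,\|\rho_e\|\}$ are each at most three times their conditional means. Put

$$A_v=\sum_{e\in M_v}\mathbf 1_e,\qquad p_v=a_S-A_v.$$

Then

$$\sum_{v:A_v\ne0}c_v\le3y(F),\qquad\sum_{e=uv\text{ outer}}y_e\min\{1,\|p_u+p_v-\mathbf 1_e\|\}\le4\,\mathrm{err}.\tag{11}$$

A *port* $t$ is a class of nodes of one block that have $c_v>0$ and the same $A_v$. It inherits $A_t$ and $p_t$, and has capacity $c_t=\sum_{v\in t}c_v$.

If $v$ and $v'$ lie in one port, then $M_v\triangle M_{v'}$ contains a path from $v$ to $v'$ with no link of $F$. So each port lies in one component of $G-F$.

*Step 4: an auxiliary graph.* Let $\pi_S$ be the projection onto the coordinates $F\cap E[S]$. For a port $t$ of $S$, put $\bar p_t=\pi_Sp_t$. Vectors of distinct ports of $S$ agree outside these coordinates, and $\|\bar p_t-\bar p_{t'}\|\ge1$.

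Call distinct ports $t,t'$ of $S$ *partners* if $\|\bar p_t+\bar p_{t'}\|<1/2$. A port has at most one partner, so the ports split into *groups* of size one or two. Choose a leader in each group, taking the port with $A_t=0$ if the group contains it.

The multigraph $\Gamma$ has as nodes the ports and one *hub* for each block. It has three kinds of edges:

- the outer links, joining the corresponding ports, with capacities $y_e$;
- a *partner edge* from each leader to its partner, with the capacity of that partner;
- a *spoke* from each hub to each leader in its block, with the total capacity of the leader's group.

Thus $\Gamma$ has at most $2n$ nodes, and its degrees are at most $\beta^{-2}$.

Each outer link determines a path in $\Gamma$ between the hubs of its two blocks. Sending $y_e$ along each of these paths respects all capacities. Hence any removal of edges from $\Gamma$ gives a partition of the blocks, according to the components of their hubs, whose $y$-cost is at most the capacity removed.

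*Step 5: two applications of Lemma 4.* The differences between ports of a block need not be orthogonal. We make them orthogonal by applying Lipschitz maps. For a group $g$ of a block $S$, define

$$\phi_g(p)=\big(1-4\operatorname{dist}(\pi_Sp,\{\pm\bar p_t:t\in g\})\big)_+.$$

This function is even and 4-Lipschitz. The sets $\{\pm\bar p_t:t\in g\}$ of different groups of $S$ are at least $1/2$ apart, so at most one of their functions is nonzero at any $p$. For ports $t$ of $S$, $\phi_g(p_t)$ is the indicator that $t\in g$.

For a pair $g=\{t,t'\}$, let $n_g$ be the unit vector along $\bar p_t-\bar p_{t'}$, and define

$$\psi_g(p)=\phi_g(p)\cdot\max\{-1,\min\{1,4\langle n_g,\pi_Sp\rangle\}\}.$$

This function is odd and 8-Lipschitz. It equals $1$ at $p_t$, $-1$ at $p_{t'}$, and $0$ at the other ports of $S$.

First consider $\Gamma$ without its hubs, and mark the partner edges and the outer links in $F$. Let $\mathcal O(p)$ list the coordinates of $p$ on outer links of $F$, followed by all the values $\psi_g(p)$. This map is odd and 12-Lipschitz, and $\mathcal O(\mathbf 1_e-p)=\mathbf 1_e-\mathcal O(p)$ for outer $e$. Hence

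$$\|\mathcal O(p_u)+\mathcal O(p_v)-\mathbf 1_e\|\le12\|p_u+p_v-\mathbf 1_e\|.$$

Across the partner edge of $g$, the values of $\mathcal O$ differ by exactly twice the unit vector of coordinate $g$. So the marked edges have orthogonal labels. By Step 3, the unmarked components have at most $N$ ports. Lemma 4 leaves components of at most $2N\beta^{-3}$ ports.

Next restore the hubs and spokes, and mark only the spokes whose leader has $A_t\ne0$. Each hub has at most one unmarked spoke, so the unmarked components have at most $4N\beta^{-3}$ nodes.

Give each port $t$ the vector $(\phi_g(p_t))_g$, where $g$ ranges over all groups with marked spokes. Give the hub of $S$ the vector of any port of $S$, with the coordinates of the groups of $S$ set to zero. The differences across edges are as follows.

- Across the marked spoke of $g$, the difference is the unit vector of coordinate $g$.
- Across unmarked spokes and partner edges, it is zero.
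- Across an outer link, its norm is at most $6\|p_u+p_v-\mathbf 1_e\|$, because each $\phi_g$ is even and ignores the outer coordinates.

Lemma 4 now leaves components of at most $8N\beta^{-6}$ nodes. The resulting parts of $G$ have at most $32N\beta^{-7}\le N\beta^{-9}$ nodes.

In both applications, the marked capacity is at most $4y(F)\le8m$, by (11). By (8), (9) and (11), the total $x$-cost is at most

$$C\big(\gamma m+\gamma^{-1}\Lambda^2m^{3/4}\omega^{1/4}+\beta n+\omega\big).$$

Finally, $\gamma^{-1}\Lambda^2m^{3/4}\omega^{1/4}\le\gamma m+\gamma^{-7}\Lambda^8\omega$ by the weighted AM–GM inequality. ■

## C. PROOF OF PROPOSITION 3

Round $x$ up to multiples of $\beta/\Delta$. This changes the cost of any set of links by at most $\beta n$, and it makes the set of labels finite. Write $\kappa=\kappa_{N'}(x)$.

In this proof, the distance between two nodes is the least number of $F$-links on a path between them, and views are taken in this metric. A ball of radius $h$ has at most $(N\Delta)^{h+1}$ nodes and can be collected in $O((h+1)(d+1))$ rounds. The proof of Lemma 1 applies unchanged to such views.

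In each instance, take a partition attaining $\kappa$ and refine it by (T2), with length 1 on $F$ and 0 elsewhere. This gives each node $v$ a center $c(v)$ within distance $h=\lceil C\gamma^{-1}\log(2N')\rceil$. For some outcome, the links with $c(u)\ne c(v)$ cost at most $\kappa+\gamma x(F)$.

Now fix a full-support distribution on instances. Put $Q=(N\Delta)^{h+1}$ and $R=\lceil\gamma^{-1}\log Q\rceil$. Let $p_v$ be the conditional law of $c(v)$ given the view of radius $r$ at $v$, averaged over $h<r\le h+R$. It is supported within distance $h$ of $v$.

The endpoints of a link outside $F$ have the same views. For a link $uv\in F$, we compare each endpoint's view with the join of the two views, using Lemma 2 for the indicators of the possible centers. In both cases,

$$\mathbb E\,x_{uv}\|p_u-p_v\|_1\le\mathbb E\,x_{uv}\Big(2\cdot\mathbf 1\{c(u)\ne c(v)\}+\frac{12\log Q}{R}\,\mathbf 1\{uv\in F\}\Big).$$

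By Lemma 1, there is a single rule of radius $h+R$ that produces such probability vectors and satisfies, on every instance,

$$\sum_{uv\in E}x_{uv}\|p_u-p_v\|_1\le2\kappa+14\gamma\,x(F).$$

We finish by correlated sampling, as in [24]. Each node $c$ draws an independent unit exponential variable $T_c$, and $v$ joins the node $c$ that minimizes $T_c/p_v(c)$. Two nodes $u,v$ make the same choice with probability at least

$$\frac{\sum_c\min\{p_u(c),p_v(c)\}}{\sum_c\max\{p_u(c),p_v(c)\}}\ge1-\|p_u-p_v\|_1.$$

Each resulting part lies within distance $h$ of one node. It can therefore be collected and split optimally into components of at most $N'$ nodes, at a total additional cost of at most $\kappa$. Let $F'$ consist of all the links cut. Since $h+R=O(\gamma^{-2}\log^2N')$, the proposition follows. ■

## D. ARBITRARY WEIGHTS

**Lemma 5.** *Let $\varepsilon\le1/8$. Suppose an algorithm gives a $(1-\varepsilon)$-approximation in expectation for weights in $[1,\varepsilon^{-5}]$. With $O(\varepsilon^{-1}\log(1/\varepsilon))$ more rounds, one obtains a $(1-C\varepsilon)$-approximation in expectation for all nonnegative weights.*

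**Proof.** The argument follows the idea of [18]. Discard links of weight zero, put $b=1/\varepsilon$, and give $e$ the level $\lfloor\log_bw_e\rfloor$. Window $U_i$ consists of the links of levels $3i-1,\dots,3i+3$. Its *core* consists of levels $3i,3i+1,3i+2$.

Run the given algorithm on all windows in parallel, after rescaling. Let $M_i$ be the output on $U_i$, let $\nu_i$ be the optimum there, and put $g_i=\nu_i-w(M_i)$. Then $\mathbb Eg_i\le\varepsilon\nu_i$.

Windows of equal parity are separated by a full level. Given one matching from each such window, delete every link adjacent to a heavier one. This leaves a matching and loses at most a $4\varepsilon$ fraction of the total weight. In particular, $\sum_i\nu_i\le4\nu(w)$.

We claim that $\bigcup_iM_i$ contains a matching of weight at least $(1-C\varepsilon)\nu(w)-\sum_ig_i$. Start with an optimal matching $M$ and treat each window in turn.

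Take the components of $(M\cap U_i)\triangle M_i$ that contain a core link of $M$. If an end of such a component meets a link of $M$ above the window, shorten the component from that end until it ends with a core link of $M$. Replace $M$ by $M_i$ on the resulting paths and cycles. Delete the links of $M$ below the window that are now in conflict.

The new matching has all its core links in $M_i$, and it has gained only links of $M_i$. So after all windows have been treated, it lies in $\bigcup_iM_i$.

The replacement loses at most $g_i$ plus the weight of the links at the shortened ends. This is because the reverse replacement in $M_i$, omitting those end links, gives a matching of $U_i$. The deleted lower links weigh at most $2\varepsilon\nu_i$.

Let $\nu^{(\ell)}$ be the optimum within level $\ell$. A matching has at most $\nu^{(\ell)}b^{-\ell}$ links of that level, and each of them causes at most two shortened ends in a window. So the end links weigh in total at most

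$$\sum_i\sum_{\ell\ge3i+4}2b^{3i+3-\ell}\nu^{(\ell)}\le C\varepsilon\,\nu(w).$$

This proves the claim.

The algorithm combines the even windows into one matching and the odd windows into another, as above. Their union has maximum degree 2, and its expected optimum is at least $(1-C\varepsilon)\nu(w)$. Delete each of its links independently with probability $\varepsilon$. Then solve exactly every component with at most $C\varepsilon^{-1}\log(1/\varepsilon)$ links. Each link survives in such a component with probability $1-O(\varepsilon)$. ■

## E. REFERENCES

[1] S. Sanghavi, L. Bui and R. Srikant. Distributed link scheduling with constant overhead. arXiv:cs/0611064, 2006.

[2] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automatic Control*, 1992.

[3] S. Pettie and P. Sanders. A simpler linear time $2/3-\epsilon$ approximation for maximum weight matching. *Information Processing Letters*, 2004.

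[4] L. Jiang and J. Walrand. A distributed CSMA algorithm for throughput and utility maximization in wireless networks. *IEEE/ACM Trans. Networking*, 2010.

[5] J. Ni, B. Tan and R. Srikant. Q-CSMA: queue-length-based CSMA/CA algorithms for achieving maximum throughput and low delay in wireless networks. *IEEE/ACM Trans. Networking*, 2012.

[6] Z. Lotker, B. Patt-Shamir and S. Pettie. Improved distributed approximate matching. *J. ACM*, 2015.

[7] Y.-J. Chang and Z. Li. The complexity of distributed approximation of packing and covering integer linear programs. arXiv:2305.01324, 2023.

[8] M. Ahmadi, F. Kuhn and R. Oshman. Distributed approximate maximum matching in the CONGEST model. *DISC*, 2018.

[9] D. G. Harris. Distributed local approximation algorithms for maximum matching in graphs and hypergraphs. *FOCS*, 2019. arXiv:1807.07645.

[10] S.-E. Huang and H.-H. Su. $(1-\epsilon)$-approximate maximum weighted matching in distributed, parallel, and semi-streaming settings. arXiv:2212.14425.

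[11] S. Khoury, M. Purohit, A. Schild and J. Wang. On the randomized locality of matching problems in regular graphs. *DISC*, 2025.

[12] F. Kuhn, T. Moscibroda and R. Wattenhofer. Local computation: lower and upper bounds. *J. ACM*, 2016.

[13] S. Assadi, A. Jambulapati, Y. Jin, A. Sidford and K. Tian. Semi-streaming bipartite matching in fewer passes and optimal space. *SODA*, 2022.

[14] O. Schramm. Hyperfinite graph limits. *Electronic Research Announcements in Mathematical Sciences*, 2008.

[15] A. Hassidim, J. Kelner, H. Nguyen and K. Onak. Local graph partitions for approximation and testing. *FOCS*, 2009.

[16] K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

[17] M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 2000.

[18] A. Bernstein, J. Chen, A. Dudeja, Z. Langley, A. Sidford and T.-W. Tu. Matching composition and efficient weight reduction in dynamic matching. arXiv:2410.18936, 2024.

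[19] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Research of the National Bureau of Standards*, 1965.

[20] W. Cunningham and A. Marsh. A primal algorithm for optimum matching. *Mathematical Programming Study*, 1978.

[21] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

[22] D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 1984.

[23] R. Gomory and T. C. Hu. Multi-terminal network flows. *J. SIAM*, 1961.

[24] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 2002.
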